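# Dynamic Projections over Submodular Base Polytopes with Polylogarithmic Queries per Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based optimization methods project a sequence of nearby points onto one polytope. Moondra, Mortagy and Gupta asked whether earlier projections onto a submodular base polytope $B(f)$ can make the next one cheaper, and demonstrated large speedups in experiments. We prove that reuse gives an exponential saving in oracle queries for approximate projections. For every submodular $f$ on $n$ elements, we maintain the projection of a point $y$ onto $B(f)$ as the coordinates of $y$ change one at a time. The error in every coordinate is at most $\epsilon$ times the $\ell_\infty$-diameter of $B(f)$. The algorithm is deterministic and makes $\epsilon^{-4}\,\mathrm{polylog}(n/\epsilon)$ queries per update in the worst case, whereas one Frank-Wolfe step makes $n$. We then give a randomized algorithm that maintains every coordinate of the minimum-norm base of any polymatroid within a factor $1\pm\epsilon$, using $\tilde O(\epsilon^{-5})$ queries per insertion or deletion. Finally, we show that polynomial dependence on $1/\epsilon$ is necessary.

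## 1 Introduction

First-order methods for constrained optimization usually solve either a projection or a linear optimization problem in each iteration. Projections give better guarantees. For example, online gradient descent has regret $O(\sqrt T)$, while online Frank-Wolfe has regret $O(T^{3/4})$ [6]. On general convex sets in high dimension, this loss is unavoidable with a constant number of linear optimizations per round [7, 8].

Linear optimization, however, is usually much cheaper. Over a submodular base polytope it takes $n$ evaluations of $f$ by the greedy algorithm [2], while an exact projection solves submodular function minimization.

Moondra, Mortagy and Gupta [1] observed that successive projections are closely related. They developed tools to infer tight sets and reuse active sets, and built them into an away-step Frank-Wolfe method, A²FW. Their worst-case iteration bound does not improve on that of a fresh start, and every iteration still calls the greedy algorithm. This leaves the following question:

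> *Can a projection onto an arbitrary submodular base polytope be updated at a cost governed by how much the point has moved, rather than by the dimension?*

We answer yes for approximate projections, with a guarantee on every coordinate. Such a projection needs $\Omega(n/\log n)$ queries from scratch: for $f(S)=|S\cap H|$ it reveals the hidden set $H$, and each query returns $O(\log n)$ bits. Our contributions are as follows.

**(i) Dynamic projections** (Theorem 3). For every submodular function, we maintain a feasible point within $\epsilon$ of the projection in $\ell_\infty$, where the $\ell_\infty$-diameter of $B(f)$ is scaled to 1. The algorithm is deterministic. Moving from $y$ to $y'$ costs
$$\tilde O\Big(\epsilon^{-1}+\epsilon^{-4}\sum_e\min\{1,|y_e-y'_e|\}\Big)$$
queries in the worst case. The method extends to separable, smooth and strongly convex mirror maps. For sparse updates and fixed accuracy, a projection therefore takes far fewer queries than one run of the greedy algorithm.

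**(ii) Relative accuracy for polymatroids** (Theorems 4 and 5). A randomized variant has no dependence on the values of $f$. It maintains the minimum-norm base within a factor $1\pm\epsilon$ in every coordinate, against an adaptive adversary. For matroids, this gives the fractional base packing and covering numbers.

**(iii) A lower bound** (Theorem 6). Maintaining the projection takes $\Omega(\min\{n,1/\epsilon\})$ queries per update, amortized over suitable sequences. In particular, (i) has no exact analogue.

| Method | Functions | Maintains | Cost per update |
|---|---|---|---|
| A²FW [1] | all | projection | $n$ per iteration |
| Balanced orientations [11, 12] | edge counts in graphs | densities | $\mathrm{poly}$ (time) |
| Greedy base packings [14] | matroids | packing number $\Phi$, covering number $\beta$ | $\Phi\cdot\mathrm{poly}$, $\beta\cdot\mathrm{poly}$ |
| The same, with sampling [14] | matroids | $\beta$, against an oblivious adversary | $\mathrm{poly}$ |
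| **Theorem 3** | all | projection, $\ell_\infty$ error | $\tilde O(\epsilon^{-4})$ |
| **Theorem 5** | all polymatroids | minimum-norm base, relative error | $\tilde O(\epsilon^{-5})$ |

*Table 1: Costs are oracle queries unless stated otherwise, and $\mathrm{poly}$ means $\mathrm{poly}(\log n,1/\epsilon)$.*

**Related work.** Exact separable minimization over base polytopes was studied by Fujishige [3], Groenevelt [4], and Gupta, Goemans and Jaillet [5]. For quadratic objectives, strongly polynomial algorithms are also known over flows [9] and small integer matrices [10]. These algorithms are static. Dynamic algorithms in the value-oracle model have mostly addressed submodular maximization [15, 16].

The closest results concern graphs and matroids. Sawlani and Wang [11] maintain densest subgraphs using locally balanced orientations, which also approximate local densities [12]. Thorup [13] maintains greedy tree packings, whose loads approximate the projection of the origin onto the spanning tree polytope. De Vos and Grilnberger [14] extend such packings to matroids. In a matroid, moving one element in the greedy order changes at most two coordinates of the greedy vertex. For a general submodular function it can change all $n$. To our knowledge, no sublinear update bound was known in this generality.

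Several of our ingredients are adapted from earlier work. The level-set growth argument in Section 3 follows the pattern of [11, 12]. Our repair step resembles auction algorithms [19] and the PageRank push procedure [20], and its worst-case analysis adapts the cup game [21, 22]. Searching for same-sign changes of a greedy vertex, and batching them dyadically, come from fast submodular minimization [17, 18]. Section 6 smooths by random perturbation, as in [23], and uses the moment argument for "new better than used" lifetimes [24].

## 2 Preliminaries

Throughout, $|E|=n\ge2$ and $0<\epsilon<1$. A *query* is one evaluation of $f$. As in [15, 16], our cost measure is the number of queries. Real arithmetic is exact. The notation $\tilde O$ hides polylogarithmic factors in $n$, $1/\epsilon$, the condition number $L$ below and, for randomized algorithms, the number $T$ of updates.

**Bregman Divergences.** We minimize $h(x)=\sum_e h_e(x_e)$, where each $h_e:\mathbb R\to\mathbb R$ is 1-strongly convex and has an $L$-Lipschitz derivative. The Bregman projection of $y$ for a mirror map $\sum_e\phi(x_e)$ has $h_e(x)=\phi(x)-\phi'(y_e)x$. Define the *demand* of $e$ at *priority* $p_e$ by
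$$\xi_e(p_e)=(h_e')^{-1}(-p_e).$$
We assume that $h'_e$ and $\xi_e$ can be evaluated. For $t\le t'$,
$$(t'-t)/L\le \xi_e(t)-\xi_e(t')\le t'-t. \tag{1}$$
Euclidean projections have $L=1$ and $\xi(p)=y-p$.

**Submodularity and Convex Minimizers.** Let $f:2^E\to\mathbb R$ be submodular with $f(\emptyset)=0$, and write $f(e\mid S)=f(S+e)-f(S)$. The base polytope is
$$B(f)=\{x: x(S)\le f(S)\ \forall S,\ x(E)=f(E)\}.$$
For monotone $f$ it is contained in the polymatroid $P(f)=\{x\ge0:x(S)\le f(S)\ \forall S\}$. A set $S$ is *tight* for $x$ if $x(S)=f(S)$.

An order $\pi$ of $E$ defines the greedy vertex $v^\pi\in B(f)$, where $v^\pi_e$ is the marginal value of $e$ given its predecessors. Every prefix of $\pi$ is tight for $v^\pi$. We write $\{p\ge\theta\}$ for $\{e:p_e\ge\theta\}$. First-order optimality and the greedy algorithm give the following standard characterization.

**Theorem 1** (see [2, 3, 5]). *A point $x\in B(f)$ minimizes $h$ over $B(f)$ if and only if all sets $\{-\nabla h(x)\ge\theta\}$ are tight for $x$. For monotone $f$ and $y\ge0$, a point $x\in P(f)$ is the Euclidean projection of $y$ onto $P(f)$ if and only if $x\le y$ and all sets $\{y-x\ge\theta\}$ with $\theta>0$ are tight for $x$.*

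The *width* of $f$ is $\max_e\{f(e)-f(e\mid E-e)\}$, which is the $\ell_\infty$-diameter of $B(f)$. Suppose the width is at most 1. Subtracting the modular function $S\mapsto\sum_{e\in S}f(e\mid E-e)$ translates $B(f)$ and makes $f$ monotone with $f(e)\le1$. This takes $n+1$ queries. We therefore work in two settings:

- **(B)** $f$ is monotone, $f(e)\le1$ for all $e$, and $x^*$ minimizes $h$ over $B(f)$.
- **(P)** $f$ is monotone, $y\in[0,1]^E$, and $x^*$ minimizes $h(x)=\frac12\|x-y\|_2^2$ over $P(f)$.

In both settings $0\le x^*\le1$. We put $p^*=-\nabla h(x^*)$, so that $x^*=\xi(p^*)$, and fix the parameters
$$\alpha=\frac{\epsilon}{4L},\qquad N=1+\Big\lceil\frac4\alpha\ln\frac{2n}\alpha\Big\rceil,\qquad \delta=\frac{\epsilon}{4N},\qquad \tau=\frac{\alpha}{4+5\ln n}.$$

## 3 Stability of Convex Minimizers

By Theorem 1, the minimizer serves elements in order of priority and meets every demand. We show that approximate versions of these two conditions determine every coordinate approximately.

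**Definition 1.** A vector $x$ is *nearly greedy* for $p$ if $x=\mathbb E v$ for a random $v\in P(f)$ with the following property. For each $t\in\mathbb R$, with probability at least $1-\alpha/(2n)$, some set $R$ that is tight for $v$ satisfies
$$\{p\ge t+\delta\}\subseteq R\subseteq\{p\ge t\}.$$
In setting (P), we require $p\ge0$ and ask for this property only when $t\ge0$.

**Theorem 2** (Coordinatewise stability). *If $x$ is nearly greedy for $p$ and $\|x-\xi(p)\|_\infty\le\alpha$, then*
$$\|p-p^*\|_\infty\le\tfrac34\epsilon,\qquad \|\xi(p)-x^*\|_\infty\le\tfrac34\epsilon,\qquad \|x-x^*\|_\infty\le\epsilon.$$

*Proof.* By (1), it suffices to prove the first inequality. Let $R$ be tight for $v\in P(f)$ and let $F$ be tight for $x^*$. Submodularity gives
$$v(R\setminus F)\ge f(R)-f(R\cap F)\ge f(R\cup F)-f(F)\ge x^*(R\setminus F). \tag{2}$$
Exchanging the roles of the two points gives
$$x^*(F\setminus R)\ge v(F\setminus R). \tag{3}$$

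Suppose that $|p_{e_0}-\theta|>3\epsilon/4$, where $\theta=p^*_{e_0}$. We will construct nonempty sets $D_0\subseteq\dots\subseteq D_N$ whose masses $m_i=x^*(D_i)$ satisfy
$$m_{i+1}\ge m_i+\tfrac\alpha2|D_i|. \tag{4}$$
Since $|D_i|\ge\max\{1,m_i\}$, this implies $m_N\ge\frac\alpha2(1+\frac\alpha2)^{N-1}>n$, a contradiction.

*Case 1: $p_{e_0}>\theta+3\epsilon/4$.* Put
$$F=\{p^*>\theta\},\qquad S_i=\{p\ge\theta+\tfrac34\epsilon-i\delta\},\qquad D_i=S_i\setminus F.$$
In setting (P) we have $\theta\ge0$. Thus in both settings $F$ is tight for $x^*$, and Definition 1 covers all these thresholds. Also $e_0\in D_0$.

Every $e\in D_i$ has $p_e\ge p_e^*+2L\alpha$, so $x_e\le x_e^*-\alpha$ by (1). Whenever $v$ has a tight set $R$ with $S_i\subseteq R\subseteq S_{i+1}$, inequality (2) gives $v(D_{i+1})\ge m_i$. Taking expectations and using $m_i\le n$,
$$m_i-\tfrac\alpha2\le x(D_{i+1})\le m_{i+1}-\alpha|D_{i+1}|.$$
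This implies (4).

*Case 2: $p_{e_0}<\theta-3\epsilon/4$.* Put
$$F=\{p^*\ge\theta\},\qquad S_i=\{p\ge\theta-\tfrac34\epsilon+i\delta\},\qquad D_i=F\setminus S_i.$$
In setting (P), $\theta$ and all these thresholds exceed $p_{e_0}\ge0$. Again $F$ is tight, Definition 1 applies, and $e_0\in D_0$.

Every $e\in D_i$ now has $x_e\ge x_e^*+\alpha$. Whenever $v$ has a tight set $R$ with $S_{i+1}\subseteq R\subseteq S_i$, inequality (3) gives $v(D_i)\le m_{i+1}$. In every outcome, $v(D_i)\le f(F)=x^*(F)\le n$. Hence
$$m_i+\alpha|D_i|\le x(D_i)\le m_{i+1}+\tfrac\alpha2,$$
which again implies (4). ∎

## 4 Toolkit to Repair a Previous Projection

We will use a map $X$ that assigns a nearly greedy vector $X(p)$ to each priority vector $p$ on a grid $s\mathbb Z^E$, where $0<s\le\tau$. By Theorem 2, it is enough to keep the *residual*
$$r=X(p)-\xi(p)$$
at most $\alpha$ in every coordinate. Computing $X(p)$ is too expensive, so we work with an estimate $\hat x$.

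### 4.1 REPAIR the largest residual

> **Algorithm 1: REPAIR (T1)**
> 1. Let $\hat r=\hat x-\xi(p)$, and choose $e$ maximizing $|\hat r_e|$.
> 2. If $|\hat r_e|\ge3\tau$, set $p_e\leftarrow p_e-s\,\mathrm{sign}(\hat r_e)$ and bring $\hat x$ up to date.

We say that a call is *valid* if the following hold:

- **(V1)** At the start of the call, $\|\hat x-X(p)\|_\infty\le\tau$.
- **(V2)** If $p_e$ changes, then $X_e$ moves in the same direction by some $b\in[0,\tau]$, and the absolute changes of the other coordinates sum to at most $b$.

A repair passes most of the residual it removes to other elements, so we must rule out its accumulating at any one of them. Let $\Sigma_k$ be the sum of the $k$ largest values $|r_j|$, and put
$$\kappa_k=4\tau+5\tau\sum_{i=k+1}^n\frac1i.$$
We say that $r$ has *debt at most* $d\ge0$ if $\Sigma_k\le k\kappa_k+d$ for all $k$. Since $\kappa_1\le\alpha$, this implies $\|r\|_\infty\le\alpha+d$. Any change of $r$ increases the debt by at most the $\ell_1$ norm of the change.

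**Lemma 1** (Paying off debt **(T1)**). *If $r$ has debt at most $d$, then after a valid call it has debt at most $d'=\max\{0,d-s/L\}$.*

*Proof.* If $p$ is unchanged, then $\|r\|_\infty\le4\tau$ and the debt is zero.

Otherwise $|r_e|\ge2\tau$, and $r_e$ has the same sign as $\hat r_e$. By (1) and (V2), $r_e$ moves toward zero by an amount between $b+s/L$ and $2\tau$, so it does not cross zero. Use primes for values after the call. For $j\ne e$,
$$|r'_j|\le|r_j|+\tau\le|r_e|+3\tau\le|r'_e|+5\tau. \tag{5}$$

We prove $\Sigma'_k\le k\kappa_k+d'$ by downward induction on $k$. Let $J$ be a set of $k$ elements attaining $\Sigma'_k$. If $e\in J$, which is always so for $k=n$, then
$$\Sigma'_k\le\Sigma_k-(b+s/L)+b\le k\kappa_k+d'.$$
If $e\notin J$, then (5) gives $\Sigma'_{k+1}\ge\Sigma'_k+|r'_e|\ge\frac{k+1}k\Sigma'_k-5\tau$. By induction,
$$\Sigma'_k\le\frac{k}{k+1}\big((k+1)\kappa_{k+1}+d'+5\tau\big)\le k\kappa_k+d'. \qquad ∎$$

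### 4.2 TRACK a greedy vertex

A *move* removes one element from an order and reinserts it elsewhere. In setting (B), moving $e$ earlier raises $v_e^\pi$ by at most 1. It lowers the other coordinates by the same total amount, by submodularity and because $v^\pi(E)$ is fixed. Moving $e$ later has the opposite effect. These changes may be spread over all of $E$, and our second tool finds the coordinates where they have added up.

**Lemma 2** (Tracking a vertex **(T2)**). *In setting (B), suppose an order $\pi$ undergoes moves and its initial greedy vertex is known. A vector $\hat v$ with $\|\hat v-v^\pi\|_\infty\le\tau$ can be maintained deterministically with $O(\tau^{-1}\log^3n)$ queries per move in the worst case. For a matroid rank function, $v^\pi$ can be maintained exactly with $O(\log n)$ queries per move.*

To compare two orders, we delete the moved elements from both. All remaining marginals then increase, so the large changes can be found by bisection. The proof is in Appendix A.

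## 5 Dynamic Projections over Base Polytopes

We now combine the tools. Let $K=\lceil1/\tau\rceil$ and $s=\delta/K$, and write $p=sq$ with $q\in\mathbb Z^E$. For $k=0,\dots,K-1$, let $\pi_k$ sort the elements by decreasing key $\lfloor(q_e+k)/K\rfloor$, breaking ties by a fixed order. Define
$$X(p)=\frac1K\sum_{k=0}^{K-1}v^{\pi_k}.$$
We apply TRACK to each order and let $\hat x$ be the average of the $K$ estimates.

> **Algorithm 2: Dynamic projection**
>
> *Initialization.* Round $-\nabla h(0)$ to the grid to obtain $p$. Compute the $K$ vertices. Call REPAIR $\lceil2nL/s\rceil$ times.
>
> *When $h_e$ is replaced by $\tilde h_e$:*
> 1. Let $z_e$ be the old demand $\xi_e(p_e)$. Set $p_e$ to the grid point nearest $-\tilde h_e'(z_e)$.
> 2. Move $e$ to its new position in each order.
> 3. Call REPAIR $\lceil3L/s\rceil$ times.

**Theorem 3** (Dynamic projections). *Let $f$ be any submodular function of width at most 1. Algorithm 2 deterministically maintains $K=O((L/\epsilon)\log n)$ orders, whose greedy vertices have average $x\in B(f)$, and an explicit vector $z$, such that*
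$$\|x-x^*\|_\infty\le\epsilon\qquad\text{and}\qquad\|z-x^*\|_\infty\le\epsilon.$$
*Its worst-case costs are as follows.*

1. *Replacing one $h_e$ takes $\tilde O((L/\epsilon)^4)$ queries. Initialization takes $\tilde O(n(L/\epsilon)^4)$.*
2. *For Euclidean projections, $y$ can be replaced by any $y'$ with $\tilde O\big(\epsilon^{-1}+\epsilon^{-4}\sum_e\min\{1,|y_e-y_e'|\}\big)$ queries.*
3. *For matroids, each bound improves by a factor $L/\epsilon$, and $x$ itself is explicit.*

*Proof.* Pass to setting (B). We first check that $X(p)$ is nearly greedy. Given $t$, let $q_0=\lceil t/s\rceil$. For each $k$, choose $q_1\in\{q_0,\dots,q_0+K-1\}$ such that $K$ divides $q_1+k$. Then $\{q\ge q_1\}$ is a prefix of $\pi_k$, and it lies between $\{p\ge t+\delta\}$ and $\{p\ge t\}$.

Next, every call to REPAIR is valid. Lemma 2 gives (V1). Changing $q_e$ by one changes its key in exactly one order, so (V2) holds with $b\le1/K\le\tau$.

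Initially $|\xi_e(p_e)|\le s$ for all $e$, so the debt is at most $\|r\|_1\le2n$. In an update, Steps 1 and 2 change the demand of $e$ by at most $s$, and change $X(p)$ by at most 2 in $\ell_1$ norm. They therefore add at most 3 to the debt. By Lemma 1, the debt is zero after initialization and after each update. Theorem 2 now gives the error bounds for $x=X(p)$ and $z=\xi(p)$.

An update makes at most $K+\lceil3L/s\rceil=\tilde O((L/\epsilon)^3)$ moves, so Lemma 2 gives part 1.

For part 2, process the coordinates that change by more than 1 individually, as above. Apply all remaining changes at once, leaving $p$ fixed. They add debt at most their $\ell_1$ norm $d$, and $\lceil d/s\rceil$ calls remove it. Part 3 follows from the matroid case of Lemma 2. ∎

**Discussion.** The $K$ vertices form an active set that is edited from one projection to the next. The priorities also reveal exact tight sets, as the INFER tool of [1] does. By Theorems 1 and 2, the elements above any gap larger than $3\epsilon/2$ in the sorted priorities form a tight set for $x^*$.

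For spanning trees, the bound also holds in running time. Holm, de Lichtenberg and Thorup [25] maintain a minimum spanning forest deterministically in $O(\log^4n)$ amortized time per edge insertion or deletion. Use their structure for each order, and keep the residuals in a heap. This maintains the Euclidean projection in $\tilde O(\epsilon^{-3})$ amortized time per update.

**Implications for Online Learning.** Let $f$ have width at most 1, and let $D$ be the Euclidean diameter of $B(f)$. Suppose each convex loss depends on at most $k$ coordinates and has subgradients of $\ell_1$ norm at most 1. Start at $y_1\in B(f)$, play the point $x_t$ maintained for $y_t$, and set $y_{t+1}=y_t-\epsilon g_t$ for a subgradient $g_t$ at $x_t$.

The standard bound for lazy projected gradient descent [26] states that the exact projections $x_t^*$ satisfy
$$\sum_t\langle g_t,x_t^*-u\rangle\le \frac{D^2}{2\epsilon}+\epsilon\sum_t\|g_t\|_2^2\qquad\text{for all }u\in B(f).$$
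Since $\langle g_t,x_t-x_t^*\rangle\le\epsilon$, our regret is at most $D^2/(2\epsilon)+2\epsilon T$. For $T>D^2$, the choice $\epsilon=D/\sqrt T$ gives regret $O(D\sqrt T)$.

Reading one coordinate of $x_t$ takes $2K$ queries, so after initialization a round takes $\tilde O(\epsilon^{-3}+k/\epsilon)$ queries. For example, this is $o(n)$ when $D^2=\Theta(n)$, $k$ is constant and $T\le n^{1.6}$.

## 6 Relative Accuracy over Polymatroids

The error in Theorem 3 is measured against the width of $f$, which can be much larger than the coordinates of the projection. For polymatroids, randomization removes this dependence. Below, "with high probability" means with probability $1-(\epsilon/(nT))^{c_0}$ for any desired constant $c_0$. The adversary may see all past random choices.

**Theorem 4** (Projections with no bound on $f$). *Let $f$ be any monotone submodular function. Suppose $y\in[0,1]^E$ starts at $0$ and undergoes $T$ single-coordinate updates, and let $x^*$ be its Euclidean projection onto $P(f)$. With $\tilde O(\epsilon^{-5})$ queries per update in the worst case, and no preprocessing, one can maintain $z$ such that, with high probability, after every update*
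$$z\in P(f)\qquad\text{and}\qquad x_e^*-\epsilon\le z_e\le x_e^*\quad\text{for all }e.$$

The proof keeps Theorem 2 and Lemma 1 and changes the map $X$. Elements now arrive at independent exponential times, with rates set by their priorities. The key fact is that, after averaging over an element's own arrival time, its marginal has exponential tails at the scale of its mean. This lets us estimate a coordinate, and find the coordinates affected by a repair, with few samples.

Running Theorem 4 at several scales gives relative error. For $G\subseteq E$, let $x^G$ be the minimum-norm point of $B(f|_G)$.

**Theorem 5** (Dynamic minimum-norm base). *Let $f$ be any monotone submodular function. Suppose $G$ starts empty and undergoes $T$ insertions and deletions. With $\tilde O(\epsilon^{-5})$ queries per update in the worst case, one can maintain $z$ such that, with high probability, after every update*
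$$(1-\epsilon)x^G_e\le z_e\le(1+\epsilon)x^G_e\qquad\text{for all }e\in G.$$

Both proofs are in Appendix B. By Theorem 1, the smallest and largest coordinates of $x^G$ are
$$\min_{\emptyset\ne S\subseteq G}\frac{f(S)}{|S|}\qquad\text{and}\qquad\max_{\emptyset\ne S\subseteq G}\frac{f(G)-f(G\setminus S)}{|S|}.$$
For a loopless matroid, their reciprocals are the fractional base covering and packing numbers. Theorem 5 maintains both against an adaptive adversary, with no factor of $\Phi$ or $\beta$ in the number of queries.

## 7 A Lower Bound

Some polynomial dependence on $1/\epsilon$ is unavoidable, even if the updates are known in advance.

**Theorem 6.** *Let $m\le\min\{n,1/(5\epsilon)\}$ be a sufficiently large integer, and let $2m\le T\le2^{m/4}$. There is a sequence of $T$ single-coordinate updates with the following property. Suppose an algorithm, for every $f$ of width at most 1, reports with probability at least $2/3$ all $T$ Euclidean projections onto $B(f)$ to $\ell_\infty$ error $\epsilon$. Then it makes at least $mT/32$ queries in the worst case, including preprocessing.*

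The proof, in Appendix C, hides an independent bit in each value of a strictly submodular function.

## 8 Conclusion

We showed that an approximate projection onto any submodular base polytope can be updated with polylogarithmically many queries, and that the same holds with relative error for minimum-norm bases of polymatroids.

Several limitations remain. The optimal dependence on the accuracy lies between $\epsilon^{-1}$ and $\epsilon^{-4}$, and our bounds offer no saving when all coordinates change substantially. Running time depends on how $f$ is represented, and we have not run experiments. Mirror maps that are not smooth at the boundary, such as entropy, are not covered.

## A Missing proofs in Section 4

**Proof of Lemma 2.**

*Comparing two orders.* Let $0<\gamma<1$. Suppose $\pi$ and $\pi'$ induce the same order on $E\setminus C$, where $|C|\le\ell$ and $\ell\ge1$. Let $v^\circ$ be the greedy vector of this common order on $E\setminus C$. Submodularity gives $v_j^\circ\ge v_j^\pi$ for $j\notin C$, and
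$$\sum_{j\notin C}(v_j^\circ-v_j^\pi)=f(E\setminus C)-f(E)+v^\pi(C)\le\ell.$$

The set $C$ cuts $\pi$ into at most $\ell+1$ runs. On any interval inside a run, the sums of $v^\circ$ and $v^\pi$ telescope, so four queries give their difference. Starting from the runs, bisect every interval whose difference exceeds $\gamma$. There are at most $\ell/\gamma$ such intervals at each depth. We thus find all $j$ with $v_j^\circ-v_j^\pi>\gamma$ using $O(\ell\gamma^{-1}\log n)$ queries.

Do the same for $\pi'$, and let $H$ consist of $C$ and all the elements found. Then $|H|=O(\ell/\gamma)$. For $j\notin H$, both $v_j^\pi$ and $v_j^{\pi'}$ lie in $[v_j^\circ-\gamma,v_j^\circ]$, so they differ by at most $\gamma$.

To *refresh* $j$ means to set $\hat v_j$ to its exact value in the current order, which takes two queries. For a matroid, take $\ell=1$ and $\gamma=1/2$, and refresh $H$ after each move. Integrality shows that $\hat v$ stays exact.

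*Scheduling the comparisons.* In general, take $\gamma=\tau/(4+4\log_2n)$ and measure time in moves. After each move, refresh one element in round-robin order.

In addition, create a job for every dyadic interval $[a,a+\ell]$, where $\ell\le n$ is a power of two dividing $a$. The job compares the orders at times $a$ and $a+\ell$, and refreshes the resulting set $H$. Spread its work evenly over the times $a+\ell,\dots,a+2\ell-1$. At most one job of each length is active at a time, so a move costs $O(\gamma^{-1}\log^2n)$ queries.

*Accuracy.* At time $t$, let $t_0$ be the time when $j$ was last refreshed, counting initialization as a refresh. Then $t-t_0\le n$. Partition $[t_0,t]$ into maximal dyadic subintervals whose jobs have finished. This is possible because jobs of length one finish immediately.

Consider a part of length $\ell$. Its dyadic parent either starts before $t_0$, which accounts for at most one such part, or starts after $t-4\ell$, which accounts for at most three. Hence there are at most $4+4\log_2n$ parts. No part has $j$ in its set $H$, since otherwise $j$ would have been refreshed after $t_0$. So $v_j$ changes by at most $\gamma$ across each part, and by at most $\tau$ in total. ∎

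## B Missing proofs in Section 6

### B.1 Greedy vectors with exponential arrival times

We work in setting (P). Replace $f$ by $\min\{f,n\}$, which is monotone and submodular. This leaves $P(f)\cap[0,1]^E$ unchanged, and hence also $x^*$. For a sufficiently large constant $c$, put
$$M=(nT/\epsilon)^c,\qquad \Lambda=\ln M,\qquad \eta=\frac{\delta}{2\Lambda},\qquad s=\frac{\eta\tau}{6}.$$
In particular, $n^2/M\le\tau/4$.

Given $p\ge0$, let each $e$ arrive at an independent exponential time $\omega_e$ of rate $a_e=\exp(p_e/\eta)/M$. Define
$$v_e=\mathbf 1[\omega_e<1]\,f\big(e\mid\{j:\omega_j<\omega_e\}\big),\qquad X(p)=\mathbb Ev.$$
Almost surely $v\in P(f)$.

For $t\ge0$, the elements arriving before time $\exp(-t/\eta)$ form a tight set for $v$. An element with $p_e\ge t+\delta$ misses this set with probability at most $\exp(-M)\le1/M$. An element with $p_e<t$ belongs to it with probability at most $1/M$. Since $n/M\le\alpha/(2n)$, the vector $X(p)$ is nearly greedy.

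Fix $e$, write $a=a_e$, and condition on the other arrival times. Let
$$\mu(t)=\mathbf 1[t<1]\,f\big(e\mid\{j\ne e:\omega_j\le t\}\big),$$
a nonincreasing step function. For $0<\lambda\le n$, define
$$\sigma_\lambda=\inf\{t\ge0:\mu(t)<\lambda\},\qquad W_\lambda=1-\exp(-a\sigma_\lambda).$$
When $0<\sigma_\lambda<1$, let $j_\lambda$ be the element arriving at time $\sigma_\lambda$. Otherwise $j_\lambda$ is undefined. Neither $\sigma_\lambda$ nor $j_\lambda$ depends on $a$.

Averaging over $\omega_e$ gives
$$X_e=\mathbb EZ,\qquad Z=\int_0^\infty a\exp(-at)\mu(t)\,dt=\int_0^nW_\lambda\,d\lambda. \tag{6}$$
Now let $j\ne e$ arrive before time 1. If $e$ arrives before $j$, the marginal of $j$ falls by exactly the drop of $\mu$ at $\omega_j$, because
$$f(j\mid R)-f(j\mid R+e)=f(e\mid R)-f(e\mid R+j).$$
This drop is the measure of $\{\lambda:j_\lambda=j\}$. Therefore
$$X_j=C_j-\mathbb E\int_0^nW_\lambda\mathbf 1[j_\lambda=j]\,d\lambda, \tag{7}$$
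where $C_j$ does not depend on $a$.

**Lemma 3.** *For every integer $k\ge1$, $\mathbb EZ^k\le k!\,(\mathbb EZ)^k$. In particular, if $X_e\le3$, then $\mathbb EZ^2\le18$ and $\Pr[Z>6\Lambda]\le2/M$.*

*Proof.* Fix $\lambda$, and let $\Gamma(t)=\Pr[\sigma_\lambda>t]$. View the arrival times as first points of independent Poisson processes. Consider the set of elements other than $e$ with a point in $(0,t]$, and the corresponding set for $(t,t+t']$. These two sets are independent. If $\sigma_\lambda>t+t'$, then $t+t'<1$ and, by submodularity, the marginal of $e$ given either set is at least $\lambda$. Thus $\Gamma(t+t')\le\Gamma(t)\Gamma(t')$.

Using the gaps $g_i=t_i-t_{i-1}\le t_i$, with $t_0=0$, we obtain
$$\begin{aligned}
\mathbb EW_\lambda^k&=k!\int_{0<t_1<\dots<t_k}\Gamma(t_k)\prod_i a\exp(-at_i)\,dt\\
&\le k!\Big(\int_0^\infty a\exp(-ag)\Gamma(g)\,dg\Big)^k=k!\,(\mathbb EW_\lambda)^k.
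\end{aligned}$$
Minkowski's integral inequality and (6) give the moment bound for $Z$. If $\mathbb EZ\le3$, then $\mathbb E\exp(Z/6)\le\sum_{k\ge0}2^{-k}=2$, and Markov's inequality gives the tail bound. ∎

**Lemma 4** (Estimating a coordinate). *If $X_e\le3$, then $O(\Lambda^3/\tau^2)$ queries estimate $X_e$ within $\tau/2$, with probability at least $1-1/M$.*

*Proof.* Put $t(u)=-\ln(1-u)/a$, so that $Z=\int_0^1\mu(t(u))\,du$. Draw the other arrival times, and independently draw $u$ with density $1/(\Lambda u)$ on $[1/M,1]$. The variable $Y=\Lambda u\,\mu(t(u))$ takes two queries to compute, and
$$0\le X_e-\mathbb EY\le n/M\le\tau/4.$$
Since $\mu$ is nonincreasing, $Y\le\Lambda Z$, so $\mathbb EY^2\le18\Lambda^2$. Take the median of $O(\Lambda)$ averages, each of $O(\Lambda^2/\tau^2)$ samples. By the Chebyshev and Chernoff bounds, it is within $\tau/4$ of $\mathbb EY$ with the required probability. ∎

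The procedure SAMPLE$(e)$ draws the other arrival times, draws $\lambda$ with density $1/(\Lambda\lambda)$ on $[n/M,n]$, and returns $j_\lambda$ if it is defined. Binary search does this with $O(\log n)$ queries. Let $\beta_j$ be the probability that it returns $j$.

**Lemma 5** (Finding affected coordinates). *If $X_e\le3$ and $p_e$ changes by $\pm s$, then (V2) holds, and each $X_j$ with $j\ne e$ changes by at most $\tau(n/M+2\Lambda^2\beta_j)$.*

*Proof.* The rate $a$ is multiplied by $\exp(\pm\tau/6)$. Each $W_\lambda$ is a nondecreasing concave function of $a$ that vanishes at zero. It therefore moves in the same direction as $p_e$, by at most $\tau W_\lambda/3$. Equations (6) and (7) now give (V2).

Since $W_\lambda$ is nonincreasing in $\lambda$, we have $W_\lambda\le Z/\lambda$. Treat the range $\lambda<n/M$ and the event $Z>6\Lambda$ separately, using $W_\lambda\le1$ on both. This gives
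$$\mathbb E\int_0^nW_\lambda\mathbf 1[j_\lambda=j]\,d\lambda
\le\frac{3n}M+6\Lambda\int_{n/M}^n\Pr[j_\lambda=j]\frac{d\lambda}\lambda
=\frac{3n}M+6\Lambda^2\beta_j.$$
Multiplying by $\tau/3$ proves the claim. ∎

### B.2 Proof of Theorem 4

Start with $p=\hat x=0$. Whenever $p_e=0$ we have $X_e\le n/M\le\tau/4$. So the initial estimates are accurate to $\tau/2$, and the initial debt is zero.

After each update, call REPAIR $\lceil1/s\rceil$ times. A call that changes some $p_e$ is a *step*. After a step, run SAMPLE$(e)$ independently $m=\lceil8\Lambda^3\rceil$ times. Then use Lemma 4 to refresh the estimates of $e$, of all returned elements, and of one more element in round-robin order. All samples use fresh randomness. Since $1/s=\tilde O(\epsilon^{-3})$, an update takes $\tilde O(\epsilon^{-5})$ queries.

There are two kinds of *failure*:

1. A refresh of a coordinate with $X_j\le3$ has error greater than $\tau/2$.
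2. Over some run of consecutive steps, $j$ is never returned, although its probabilities $\beta_j$ sum to more than $1/(8\Lambda^2)$.

The first has probability at most $1/M$ per refresh. For the second, fix $j$ and the first step of the run. Given the past, a step misses $j$ with probability $(1-\beta_j)^m\le\exp(-m\beta_j)$. Hence
$$\mathbf 1[j\text{ has not yet been returned}]\cdot\exp\Big(m\sum\beta_j\Big)$$
is a nonnegative supermartingale, even when the updates are adaptive. By the maximal inequality, this failure has probability at most $\exp(-m/(8\Lambda^2))\le1/M$. The total failure probability is at most $T\lceil1/s\rceil(n+m+2)/M$, which is as small as required when $c$ is large.

Assume that no failure occurs. We show by induction over calls that $p\ge0$, that (V1) holds, and that the debt is at most 1.

These conditions give $X_j=y_j-p_j+r_j\le2+\alpha\le3$ for all $j$. The next call is therefore valid by Lemma 5, and Lemma 1 applies. An update adds at most 1 to the debt, and its calls return the debt to zero. If $p_e=0$, then $r_e\le\tau/4$, so the call cannot lower $p_e$. Thus $p\ge0$ persists, and every $X_j$ is still at most 3 when the refreshes take place.

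It remains to restore (V1). Since its last refresh, an element $j$ has seen at most $n$ steps, none of which changed $p_j$ or returned $j$. By Lemma 5, $X_j$ has drifted by at most $\tau(n^2/M+1/4)\le\tau/2$. Adding the estimation error $\tau/2$ gives (V1).

After each update, Theorem 2 gives $\|y-p-x^*\|_\infty\le3\epsilon/4$. Output $z_e=\max\{0,y_e-p_e-3\epsilon/4\}$. Then $0\le z\le x^*$, so $z\in P(f)$, and $z_e\ge x_e^*-3\epsilon/2$. Rescaling $\epsilon$ completes the proof. ∎

### B.3 Proof of Theorem 5

Assume $\epsilon\le1/8$. For $e\in G$, the set $\{j\in G:x_j^G\le x_e^G\}$ is tight and contains $e$. Hence
$$f(e)/n\le x_e^G\le f(e). \tag{8}$$
We report zero for elements with $f(e)=0$.

For $U>0$, Theorem 1 shows that the projection of $U\mathbf 1_G$ onto $P(f)$ equals $\min\{x_e^G,U\}$ on $G$ and zero elsewhere. Call $e\in G$ *heavy* if $f(e)>nU$, and *light* if $f(e)\le\epsilon^2U/(2n)$. Let $G_U$ consist of the remaining elements. We show that heavy and light elements can be discarded.

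A heavy element receives exactly $U$, by (8). Setting both its input and its output to zero preserves the conditions of Theorem 1. Let $y$ and $x$ be the input and its projection after doing this for all heavy elements.

Now let $y'=U\mathbf 1_{G_U}$, let $x'$ be its projection, and let $\bar x$ be $x$ with the light coordinates set to zero. Those coordinates sum to at most $\epsilon^2U/2$. Expanding $\|y-x\|_2^2\le\|y-x'\|_2^2$ therefore gives
$$\|y'-\bar x\|_2^2\le\|y'-x'\|_2^2+\epsilon^2U^2.$$
Since $\bar x\in P(f)$, the Pythagorean inequality for projections yields $\|\bar x-x'\|_2\le\epsilon U$.

For each $U\in\{2^i:i\in\mathbb Z\}$, run Theorem 4 on $f/U$ with input $\mathbf 1_{G_U}$, and multiply its output by $U$. An element can belong to only $O(\log(n/\epsilon))$ of the sets $G_U$, so an update touches only that many instances. Unused instances need no queries. By a union bound, with high probability the outputs satisfy
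$$\big|z_e^U-\min\{x_e^G,U\}\big|\le2\epsilon U\qquad\text{for all }e\in G_U.$$

For each $e$, report $z_e^U$ for the smallest $U$ such that $e\in G_U$ and $z_e^U\le U/2$. By (8), the power of two in $[4x_e^G,8x_e^G)$ meets both conditions. The selected scale thus satisfies $U<8x_e^G$. At that scale $\min\{x_e^G,U\}\le3U/4$, so the minimum equals $x_e^G$. The error is at most $2\epsilon U\le16\epsilon x_e^G$, and rescaling $\epsilon$ completes the proof. ∎

## C Missing proofs in Section 7

**Proof of Theorem 6.** We use $m$ elements and let $f$ ignore the others. Draw an independent uniform bit $Z_S$ for each nonempty $S\subseteq[m]$, set $Z_\emptyset=0$, and define
$$f(S)=\frac{|S|(m-|S|)+Z_S}{2m}.$$
For distinct $i,j\notin S$,
$$2m\big(f(i\mid S)-f(i\mid S+j)\big)=2+Z_{S+i}+Z_{S+j}-Z_S-Z_{S+i+j}\ge0,$$
so $f$ is submodular. Its marginals are multiples of $1/(2m)$ in $[-1/2,1/2]$, so its width is at most 1.

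Keep the coordinates of $y$ at least 2 apart. By Theorem 1, the projection is then the greedy vertex for the decreasing order of $y$. Since $\epsilon<1/(4m)$, an $\epsilon$-approximation determines this vertex exactly. It therefore determines $Z_S$ for every prefix $S$, and we call these sets *exposed*.

One update can move any element to the front. Divide the updates into phases of length $2m$. The first $m$ updates of a phase install a chosen order. The next $m$ rotate it, exposing all its cyclic intervals. For large $m$, at least $m^2/4$ of these intervals have size between $m/3$ and $2m/3$.

If the order is uniformly random, each such interval is uniform among at least $2^{m/3}$ sets. At most $mT\le2^{m/3}/2$ sets have been exposed before. So some order exposes at least $m^2/8$ new sets. Choosing such an order in every phase gives a fixed update sequence that exposes at least $mT/32$ sets.

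A query reveals only one of the bits. An algorithm that always makes fewer than $mT/32$ queries leaves some exposed bit unread, and that bit is uniform given everything the algorithm has seen. All its answers are then correct with probability at most $1/2$, a contradiction. ∎
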